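# Convex Equilibria in Rough Motion: Tracking, Maximal Regularity, and Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how irregularly the equilibria of a dissipative system in a Hilbert space may move before tracking or convergence is lost. We measure the motion by its *half-length*, which does not depend on the time parametrization and is finite for every path of finite $p$-variation with $p<2$. We first consider subgradient flows of nonnegative convex energies with a common domain, whose variation in time is controlled by their convexity gap. Finite half-length, finite initial energy and a square-integrable input give a unique solution with bounded energy and square-integrable velocity, and its energy approaches the current infimum. For symmetric coercive forms, we solve the parametrization-invariant version of Lions' maximal regularity problem: a continuous modulus of motion guarantees maximal regularity under every time change if and only if its half-length is finite. We then consider fields that attract the state uniformly toward all points of a moving convex equilibrium set and are bounded by a multiple of the distance to it. Here finite half-length implies convergence to a point. For continuous moduli, finite half-length of a tail is also necessary, if all time changes and infinite-dimensional state spaces are allowed. Applications include resource allocation and nonlinear diffusion.

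**Keywords:** Moving equilibrium sets; Tracking; Subgradient flows; Maximal regularity; Lions' problem; $p$-variation.

**MSC Classification:** 34D05, 34G25, 35K90, 47J35, 93D09

## 1 Introduction

A dissipative system with a continuum of equilibria can approach its equilibrium set and still drift along it forever. The usual way to exclude this is to show that orbits have finite length [5]. Saoud [19] recently extended this argument to systems $\dot x=f(t,x)$ in $\mathbb R^n$ with moving equilibrium sets $E(t)$. The hypotheses there are that each frozen field reduces the distance to $E(t)$ at a rate $\kappa$, that $\|f\|$ is at most $L_f$ times this distance, and that the sets move with an integrable speed. A solution that stays in the region where these hold has finite length, with a bound proportional to $L_f/\kappa$ [19, Theorem 5.7]. Sweeping processes are likewise treated under bounded variation [15], or with less regularity under an interior condition [7, 18]. However, an integrable speed excludes transients as simple as $t^{-1}\sin t$, and a finite ratio $L_f/\kappa$ excludes diffusion equations.

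Without that ratio, the first questions about a gradient system are whether its energy stays bounded and whether its velocity is square integrable. For a fixed convex energy, this is Brezis' theorem [6]; see also [3]. The classical nonautonomous theory assumes absolutely continuous dependence on time [13]. For quadratic energies, the question of how much time regularity is needed is Lions' problem [14], surveyed in [2]. Bounded variation suffices for symmetric forms [8]. So do Hölder continuity of order greater than $1/2$ [16], a Dini condition [12], fractional Sobolev regularity of order greater than $1/2$ [9], and piecewise $H^{1/2}$ regularity with an additional smallness condition [1]. Hölder continuity of order $1/2$ does not suffice [10].

Our purpose is to find the exact replacement for an integrable speed in both problems. Let $\delta(s,t)$ bound the change of the system between times $s$ and $t$. Its *half-length* is

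$$
\mathcal H=\sup_\tau\iint_{0\le\sigma<\sigma'\le1}\frac{\delta(\tau(\sigma),\tau(\sigma'))}{(\sigma'-\sigma)^{3/2}}\,d\sigma\,d\sigma',
$$

where $\tau$ ranges over nondecreasing step functions with values in the time interval. Like length, it is unchanged by a change of time. It is finite for every motion of finite $p$-variation with $p<2$, even one with infinitely many jumps.

We prove three main results.

First, we consider $\dot x+\partial\varphi_t(x)\ni u$, where the $\varphi_t$ are nonnegative convex energies with a common domain, moving as in condition (EM) of Section 4. If the half-length is finite, then finite initial energy and $u\in L^2$ give a unique solution with bounded energy and $\dot x\in L^2$. Moreover, $\varphi_t(x(t))-\inf\varphi_t\to0$ (Theorem 4.2). No decay rate, Lipschitz constant or dimension enters the estimate.

Second, a continuous modulus $\delta$ guarantees maximal regularity for all symmetric coercive forms, under every time change, exactly when its half-length is finite (Theorem 4.5). The sufficiency part needs no continuity. For symmetric forms it contains both the bounded variation condition of [8] and the Dini condition of [12]. To our knowledge, even the sufficiency of finite $p$-variation for $1<p<2$ is new.

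Third, we return to the setting of [19], with convex sets and with the decay condition imposed toward every equilibrium. Finite half-length then implies finite $2$-variation of solutions, and hence convergence to a point (Theorem 5.1). For continuous moduli, finite half-length of a tail is necessary and sufficient for convergence under all time changes in all separable Hilbert spaces (Theorem 5.4).

Both necessity statements concern whole classes of systems. We do not claim necessity for an individual system, a fixed time parametrization or a fixed finite dimension. In particular, the theorem of [1] is not contained in ours, and we do not treat nonsymmetric forms.

The upper bounds use a version of Young's inequality [21], or sewing lemma [11], together with an estimate showing that dissipation controls the $2$-variation of the solution. Pairing half a derivative of the solution with half a derivative of the coefficients is an idea from the linear theory [9]. The lower bounds come from a converse to chaining, in the spirit of work on sample boundedness [20] and orthogonal series [4, 17]. The half-length is a relative of the majorizing measure functionals used there.

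Section 2 introduces the half-length, and Section 3 proves the two chaining estimates. Section 4 treats energy tracking and maximal regularity, and Section 5 treats convergence to a point. Three models are worked out in Section 6, and Section 7 lists remaining questions.

## 2 Notation and Framework

We write $X$ for a real separable Hilbert space and $I$ for $[0,T]$ or $[0,\infty)$. The letter $C$ denotes absolute constants, and $\mathbf d_H$ is the Hausdorff distance. A *solution* is a locally absolutely continuous curve that satisfies its equation almost everywhere. A *clock* on an interval is an increasing homeomorphism of that interval onto itself.

A *modulus* on $I$ is a finite pseudometric $\delta$ such that $\delta(s',t')\le\delta(s,t)$ whenever $s\le s'\le t'\le t$. For example, a speed $v$ gives the modulus $\int_s^t v$. A locally bounded path in a metric space has a least modulus, namely the diameter of its image over $[s,t]$. The $p$-variation of a modulus is

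$$
\operatorname{Var}_p(\delta)=\sup_{t_0<\dots<t_N}\Big(\sum_k\delta(t_{k-1},t_k)^p\Big)^{1/p}.
$$

We use the same notation for paths. A path and its least modulus have the same $p$-variation.

A *staircase* is a nondecreasing map $\tau$ from a compact interval into $I$ that takes finitely many values. Put

$$
\mathcal I(\tau)=\iint_{\sigma<\sigma'}\frac{\delta(\tau(\sigma),\tau(\sigma'))}{(\sigma'-\sigma)^{3/2}}\,d\sigma\,d\sigma'.
$$

This is finite because, for every bounded interval $K$,

$$
\int_K\int_{\sup K}^\infty(\sigma'-\sigma)^{-3/2}\,d\sigma'\,d\sigma=4\sqrt{|K|}. \tag{2.1}
$$

Dilating the domain of $\tau$ by a factor $m$ multiplies $\mathcal I(\tau)$ by $\sqrt m$.

**Definition 2.1 (Half-length).** For an interval $J\subset I$, the half-length $\mathcal H(J)$ of $\delta$ is the supremum of $\mathcal I(\tau)$ over all staircases $\tau:[0,1]\to J$.

For every clock $\theta$ on $I$, the moduli $\delta(s,t)$ and $\delta(\theta(s),\theta(t))$ have the same half-length on $I$.

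**Lemma 2.2 (Basic properties).**

(i) For $s\le r\le t$, we have $\delta(s,t)\le\mathcal H([s,t])\le\mathcal H([s,r])+\mathcal H([r,t])$.

(ii) For nonoverlapping intervals $J_i\subset J$, we have $\sum_i\mathcal H(J_i)^2\le\mathcal H(J)^2$.

(iii) If $\mathcal H(I)<\infty$, then $\lim_{s\to t}\delta(s,t)=0$ for all but countably many $t$. If also $I=[0,\infty)$, then $\mathcal H([s,\infty))\to0$ as $s\to\infty$.

(iv) For $1\le p<2$, we have $\mathcal H(I)\le\frac{2p}{2-p}\operatorname{Var}_p(\delta)$.

(v) If $I=[0,T]$ and $\delta(s,t)\le\varpi(|t-s|)$ with $\varpi$ nondecreasing, then $\mathcal H(I)\le2\int_0^1\varpi(Th)h^{-3/2}\,dh$.

*Proof.* (i) A staircase that jumps from $s$ to $t$ at $1/2$ has $\mathcal I=4(\sqrt2-1)\delta(s,t)\ge\delta(s,t)$. The second inequality follows from $\mathcal I(\tau)\le\mathcal I(\min\{\tau,r\})+\mathcal I(\max\{\tau,r\})$.

(ii) Take finitely many staircases $\tau_i:[0,1]\to J_i$. Rescale their domains to lengths $m_i$ with sum $1$, and concatenate them in order. This gives $\mathcal H(J)\ge\sum_i\sqrt{m_i}\,\mathcal I(\tau_i)$. Choose $m_i$ proportional to $\mathcal I(\tau_i)^2$.

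(iii) By (i) and (ii), the squares of the numbers $\limsup_{s\to t}\delta(s,t)$ have sum at most $\mathcal H(I)^2$. Next, the half-length of an interval is the supremum of the half-lengths of its compact subintervals. If the tails did not tend to zero, infinitely many disjoint intervals would have half-length bounded away from zero, contrary to (ii).

(iv) Fix a staircase on $[0,1]$ and $0<h<1$. Grouping the points $\sigma$ modulo $h$ gives

$$
\int_0^{1-h}\delta(\tau(\sigma),\tau(\sigma+h))^p\,d\sigma\le h\operatorname{Var}_p(\delta)^p.
$$

Apply Hölder's inequality and integrate against $h^{-3/2}\,dh$.

(v) The triangle inequality gives $\delta(s,t)\le\big(1+\frac{|t-s|}{Th}\big)\varpi(Th)$. Also $\int_0^{1-h}(\tau(\sigma+h)-\tau(\sigma))\,d\sigma\le Th$. Combine these bounds and integrate against $h^{-3/2}\,dh$. ∎

**Remark 2.3 (Decaying oscillations).** Suppose that $\|c(t)\|+\|\dot c(t)\|\le K(1+t)^{-\gamma}$ with $\gamma>1/2$. Then $\|c(t)-c(s)\|\le2K\min\{1,t-s\}(1+s)^{-\gamma}$ for $s<t$. For $p\ge1$, the $p$th power of this is at most a constant times $\int_s^t(1+\sigma)^{-p\gamma}\,d\sigma$. Choosing $p<2$ with $p\gamma>1$ shows that $c$ has finite half-length. Its length can be infinite when $\gamma\le1$.

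## 3 Chaining Estimates and Extremal Paths

The first lemma supplies all our upper bounds.

**Lemma 3.1 (Sewing against the half-length).** Let $t_0\le\dots\le t_N$ belong to $I$, with $\mathcal H([t_0,t_N])<\infty$. Let $\omega\ge0$ satisfy $\omega(i,j)+\omega(j,k)\le\omega(i,k)$ for $i\le j\le k$. Suppose that real numbers $F(i,j)$ satisfy

$$
F(i,k)\le F(i,j)+F(j,k)+\delta(t_i,t_k)\sqrt{\omega(i,k)}\qquad(i<j<k).
$$

Then

$$
F(0,N)\le\sum_{k=1}^NF(k-1,k)+108\,\mathcal H([t_0,t_N])\sqrt{\omega(0,N)}.
$$

*Proof.* After subtracting an additive function, we may assume $F(k-1,k)=0$. Set $F(i,i)=0$. Fix $\eta>0$ and put $w_i=\omega(0,i)+\eta i$. For a pair $A=(i,k)$ with $i<k$, write $|A|=w_k-w_i\ge\omega(i,k)$ and $\delta(A)=\delta(t_i,t_k)$.

Choose $j$ with $w_j\le(w_i+w_k)/2<w_{j+1}$. Then

$$
F(i,k)\le F(i,j)+F(j+1,k)+2\delta(A)\sqrt{|A|},
$$

and each of the two new pairs has size at most $|A|/2$. Iterating from $(0,N)$ produces a finite tree of pairs with $F(0,N)\le2\sum_A\delta(A)\sqrt{|A|}$.

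Take a staircase $\tau:[-w_N,2w_N]\to[t_0,t_N]$ with $\tau(w_i)=t_i$. The box

$$
[w_i-|A|,w_i]\times[w_k,w_k+|A|]
$$

contributes at least $3^{-3/2}\delta(A)\sqrt{|A|}$ to $\mathcal I(\tau)$. If $(\sigma,\sigma')$ lies in this box, then $[w_i,w_k]\subset[\sigma,\sigma']$ and $|A|\ge(\sigma'-\sigma)/3$. Sizes at least halve in each generation, so the intervals with these two properties cover almost every point at most twice. There are therefore at most six of them. Hence

$$
\sum_A\delta(A)\sqrt{|A|}\le6\cdot3^{3/2}\,\mathcal I(\tau)\le54\sqrt{w_N}\,\mathcal H([t_0,t_N]).
$$

Let $\eta\to0$. ∎

The second lemma supplies the lower bounds. For a path $b$ with nonnegative coordinates, $b^*$ denotes the vector with coordinates $b_i^*=\sup_t b_i(t)$.

**Lemma 3.2 (Extremal paths).** Let $\delta$ be a continuous modulus on $J=[t_-,t_+]$, and let $0<\Lambda<\mathcal H(J)$. There exist $n$ and a path $b:J\to[0,\infty)^n$ such that

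$$
b(t_\pm)=0,\qquad\|b(t)-b(s)\|\le\delta(s,t),\qquad\|b^*\|\ge10^{-5}\Lambda.
$$

*Proof.* Choose a staircase $\tau:[0,1]\to J$ with $\mathcal I(\tau)>\Lambda$. Let $\mu$ be the image of Lebesgue measure under $\tau$. It is a probability measure with finite support. For $A=[s,t]$, write $\delta(A)=\delta(s,t)$, and put $\varepsilon_j=16^{-j}\delta(J)>0$.

*Step 1: a tree of cells.* We construct nested finite subdivisions of $J$ into closed cells, such that cells of level $j$ satisfy

$$
\varepsilon_j\le\delta(A)\le2\varepsilon_j.
$$

Level $0$ consists of $J$. To subdivide a cell of level $j$, cut off successive intervals of diameter $\varepsilon_{j+1}$, and merge the remainder with the last one. This terminates by uniform continuity. When measuring cells with $\mu$, assign each interior division point to the cell on its right. Put

$$
\Sigma=\sum_{j\ge1}\varepsilon_j\sum_{A\text{ of level }j}\sqrt{\mu(A)}.
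$$

This is finite because $\mu$ has finite support. Two times first separated at level $j$ have distance at most $32\varepsilon_j$, and two times never separated have distance zero. Thus (2.1) gives $\mathcal I(\tau)\le128\,\Sigma$.

Call a cell *active* if it has at least $64$ children. *Mark* all children of active cells except the first and the last. Let $\Sigma^*$ be the part of $\Sigma$ that comes from marked cells. A cell $A$ of level $j$ has fewer than $64$ unmarked children. By the Cauchy–Schwarz inequality, they contribute at most $\frac12\varepsilon_j\sqrt{\mu(A)}$. Therefore $\Sigma\le\Sigma^*+\frac12(\varepsilon_0+\Sigma)$, and

$$
\Lambda<128\,(2\Sigma^*+\varepsilon_0). \tag{3.1}
$$

*Step 2: bump functions.* Give $J$ the weight $\nu(J)=1$. Divide the weight of each cell among its children in proportion to their diameters. By the triangle inequality, the slope $q(A)=\nu(A)/\delta(A)$ does not increase from parent to child. It at least halves when the parent is active, since the diameters of the children then sum to at least $4\varepsilon_j\ge2\delta(A)$.

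There is a continuous nondecreasing function $g$ on $J$ whose increment on every cell $A$ is $\nu(A)$. Indeed, the piecewise affine interpolants at successive levels converge uniformly, because $\nu(A)\le2\cdot16^{-j}$ at level $j$.

For a marked cell $A$, let $\psi_A$ be the continuous function that equals $1$ on $A$, is affine in $g$ on each of its two neighboring cells, and vanishes at their outer endpoints and beyond. Let $e_A=\mathbf 1_A/\sqrt{\mu(A)}\in L^2(\mu)$, with $e_A=0$ if $\mu(A)=0$. Define

$$
c_j(t)=\varepsilon_j\sum_{A\text{ marked, of level }j}\psi_A(t)e_A,\qquad c=\sum_{j\ge1}c_j.
$$

We have $\|c_j(t)\|\le3\varepsilon_j$, $c\ge0$ and $c(t_\pm)=0$. Since $\psi_A=1$ on $A$,

$$
\Big\|\sup_t c(t)\Big\|_{L^2(\mu)}\ge\int c(t)(t)\,d\mu(t)\ge\Sigma^*. \tag{3.2}
$$

*Step 3: the modulus of $c$.* Suppose that $s,t$ lie in one cell $A_k$ of level $k$, with ancestors $A_0\supset\dots\supset A_k$. Let $1\le j\le k$. If $A_{j-1}$ is not active, then $c_j$ vanishes on $A_j$. If it is active, at most two bumps of level $j$ vary on $A_j$, so

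$$
\|c_j(t)-c_j(s)\|\le2\varepsilon_j\frac{\nu(A_k)}{\nu(A_j)}\le4\varepsilon_k\frac{q(A_k)}{q(A_j)}.
$$

List the indices $j$ with $A_{j-1}$ active in decreasing order. The corresponding ratios are at most $1,\frac12,\frac14,\dots$, so these levels contribute at most $8\varepsilon_k$. The levels $j>k$ contribute at most $6\sum_{j>k}\varepsilon_j\le\varepsilon_k$. Hence $\|c(t)-c(s)\|\le9\varepsilon_k$.

For general $s<t$ with $\delta(s,t)<\varepsilon_k$, the interval $[s,t]$ contains no cell of level $k$. It is thus covered by at most two adjacent cells, and $\|c(t)-c(s)\|\le18\varepsilon_k$. For $k=0$ this bound holds for all $s,t$. Optimizing in $k$ gives $\|c(t)-c(s)\|\le288\,\delta(s,t)$.

*Step 4: choice of the path.* Identify $L^2(\mu)$ with $\mathbb R^n$ by an order-preserving isometry. By (3.2), the path $b=c/288$ has the first two required properties and $\|b^*\|\ge\Sigma^*/288$. The scalar path $\min\{\delta(t_-,t),\delta(t,t_+)\}$ also has those properties, and its maximum is at least $\varepsilon_0/2$. By (3.1), one of the two paths has $\|b^*\|\ge\Lambda/(128\cdot578)\ge10^{-5}\Lambda$. ∎

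**Corollary 3.3 (Gluing).** Let $\delta$ be a continuous modulus on $I$, and let $J_1,J_2,\dots$ be disjoint compact intervals with $\mathcal H(J_m)>10^5$. There is a path $b:I\to\ell^2$ with nonnegative coordinates and $\|b(t)-b(s)\|\le\delta(s,t)$. Its coordinates split into finite groups $G_m$. Those in $G_m$ vanish outside $J_m$ and at its endpoints, and $\sum_{i\in G_m}(b_i^*)^2\ge1/4$.

*Proof.* Apply Lemma 3.2 on each $J_m$, extend the paths by zero, and take half of their orthogonal sum. For given $s,t$, at most two summands contribute to the increment. ∎

## 4 Energy Tracking and Maximal Regularity

Let $\varphi_t:X\to[0,\infty]$, $t\in I$, be convex and lower semicontinuous, with a common nonempty domain $\mathcal D$. We study

$$
\dot x(t)+\partial\varphi_t(x(t))\ni u(t),\qquad x(0)=x_0\in\mathcal D. \tag{G}
$$

Define the *convexity gap* $\rho\ge0$ on $\mathcal D\times\mathcal D$ and the *energy tubes* $\mathcal D_R$ by

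$$
\rho(x,x')^2=\inf_{t\in I}\Big[\tfrac12\varphi_t(x)+\tfrac12\varphi_t(x')-\varphi_t\big(\tfrac{x+x'}2\big)\Big],\qquad
\mathcal D_R=\bigcup_{t\in I}\{\varphi_t\le R^2\}.
$$

Our *energy motion condition* is that there are a modulus $\delta$ and constants $\alpha,\beta\ge0$ such that

$$
\begin{aligned}
\big|\sqrt{\varphi_t(x)}-\sqrt{\varphi_s(x)}\big|&\le(\alpha+\beta R)\,\delta(s,t),\\
\big|(\varphi_t-\varphi_s)(x)-(\varphi_t-\varphi_s)(x')\big|&\le(\alpha+\beta R)\,\delta(s,t)\,\rho(x,x')
\end{aligned} \tag{EM}
$$

for all $R\ge0$, $x,x'\in\mathcal D_R$ and $s,t\in I$. In the examples, $\alpha$ accounts for moving data and $\beta$ for moving coefficients. The gap $\rho$ may be degenerate, so minimizers need not be isolated.

Condition (EM) is preserved when we add a fixed nonnegative convex lower semicontinuous function that is finite somewhere on $\mathcal D$. Indeed, the tubes shrink, the gap grows, and the left-hand sides do not increase. In particular, fixed convex constraints may be imposed.

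### 4.1 Estimates for the proximal scheme

Take a grid $t_k=t_0+kh$ in $I$, and write $\varphi_k=\varphi_{t_k}$. Let $u_k$ be the mean of $u\in L^2(I;X)$ over $(t_{k-1},t_k)$. Starting from a point of $\mathcal D$, the proximal scheme defines $x_k$ uniquely by

$$
v_k=\frac{x_k-x_{k-1}}h,\qquad y_k=u_k-v_k\in\partial\varphi_k(x_k).
$$

Put

$$
e_k=\varphi_k(x_k),\qquad g_k=\varphi_k(x_{k-1})-\varphi_k(x_k),\qquad a_k=g_k+h\|u_k\|^2.
$$

The subgradient inequality gives $g_k\ge-h\langle y_k,v_k\rangle$. Consequently,

$$
a_k\ge\tfrac h2\big(\|y_k\|^2+\|v_k\|^2+\|u_k\|^2\big),\qquad h\|y_k\|\|v_k\|\le a_k,\qquad|g_k|\le a_k. \tag{4.1}
$$

We write $A_{ij}=\sum_{i<k\le j}a_k$ and $\mathcal H_{ij}=\mathcal H([t_i,t_j])$.

**Lemma 4.1 (Regional energy estimate).** Assume (EM) and $\mathcal H(I)<\infty$. If $e_k\le R^2$ for $l\le k\le m$, then

$$
\sqrt{e_m+\tfrac12A_{lm}}\le\sqrt{e_l}+\|u\|_{L^2(t_l,t_m)}+155(\alpha+\beta R)\,\mathcal H_{lm}.
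$$

*Proof.* Put $W=\alpha+\beta R$. All indices below lie between $l$ and $m$. Let $\omega(i,j)$ be the maximum of $\sum_\nu\rho(x_{i_{\nu-1}},x_{i_\nu})^2$ over subdivisions $i=i_0<i_1<\dots<i_N=j$. This function is superadditive.

*Step 1: the defect in the energy balance.* Define

$$
Q(i,j)=\varphi_j(x_j)-\varphi_j(x_i)+\sum_{i<k\le j}g_k.
$$

Then $Q(k-1,k)=0$ and

$$
Q(i,k)-Q(i,j)-Q(j,k)=(\varphi_k-\varphi_j)(x_j)-(\varphi_k-\varphi_j)(x_i).
$$

By (EM), Lemma 3.1 applies to $\pm Q$ with the function $W^2\omega$. It gives

$$
|Q(i,j)|\le108\,W\mathcal H_{ij}\sqrt{\omega(i,j)}. \tag{4.2}
$$

*Step 2: dissipation controls the convexity gap.* Fix $i<j$, and choose $r\in\{i+1,\dots,j\}$ minimizing $\|y_r\|$. The midpoint $z$ of $x_i$ and $x_j$ is within $\sum_{i<k\le j}h\|v_k\|$ of $x_r$. The choice of $r$ and (4.1) therefore give

$$
\varphi_r(z)\ge\varphi_r(x_r)+\langle y_r,z-x_r\rangle\ge\varphi_r(x_r)-A_{ij}.
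$$

On the other hand,

$$
\begin{aligned}
\varphi_r(x_i)-\varphi_r(x_r)&=\sum_{i<k\le r}g_k-Q(i,r),\\
\varphi_r(x_j)-\varphi_r(x_r)&=Q(r,j)-\sum_{r<k\le j}g_k-\big[(\varphi_j-\varphi_r)(x_j)-(\varphi_j-\varphi_r)(x_r)\big].
\end{aligned}
$$

By (4.1), (4.2) and (EM), each line is at most $A_{ij}+109W\mathcal H_{ij}\sqrt{\omega(i,j)}$. Using the time $t_r$ in the definition of $\rho$, we obtain

$$
\rho(x_i,x_j)^2\le2A_{ij}+109\,W\mathcal H_{ij}\sqrt{\omega(i,j)}.
$$

Sum this over a subdivision of $[l,m]$. The Cauchy–Schwarz inequality and Lemma 2.2(ii) give $\omega(l,m)\le2A_{lm}+109W\mathcal H_{lm}\sqrt{\omega(l,m)}$. Hence

$$
\sqrt{\omega(l,m)}\le\sqrt{2A_{lm}}+109\,W\mathcal H_{lm}. \tag{4.3}
$$

*Step 3: absorption.* By the definition of $Q$,

$$
e_m+A_{lm}=\varphi_m(x_l)+\sum_{l<k\le m}h\|u_k\|^2+Q(l,m).
$$

Estimates (4.2) and (4.3) give $Q(l,m)\le\frac12A_{lm}+(154\,W\mathcal H_{lm})^2$. Condition (EM) gives $\sqrt{\varphi_m(x_l)}\le\sqrt{e_l}+W\mathcal H_{lm}$. The assertion follows on taking square roots. ∎

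### 4.2 Existence and tracking

**Theorem 4.2 (Energy tracking under finite half-length).** Assume (EM) with $\mathcal H:=\mathcal H(I)<\infty$. For every $x_0\in\mathcal D$ and $u\in L^2(I;X)$, problem (G) has a unique solution, and

$$
\sup_{t\in I}\sqrt{\varphi_t(x(t))}+\|\dot x\|_{L^2}\le Ce^{C\beta^2\mathcal H^2}\Big(\sqrt{\varphi_0(x_0)}+\|u\|_{L^2}+\alpha\mathcal H\Big). \tag{4.4}
$$

If $I=[0,\infty)$, then $\varphi_t(x(t))-\inf\varphi_t\to0$ as $t\to\infty$.

*Proof.* Uniqueness follows from the monotonicity of $\partial\varphi_t$.

*Step 1: a global bound for the scheme.* Put $K=\|u\|_{L^2}+155\alpha\mathcal H$ and $N_j=K+\sqrt{e_j+\frac12A_{0j}}$. Suppose that $310\beta\mathcal H_{lm}\le1$, and let $R=\max_{l\le k\le m}\sqrt{e_k}$. Lemma 4.1 gives

$$
\sqrt{e_j+\tfrac12A_{lj}}\le\sqrt{e_l}+K+R/2\qquad(l\le j\le m).
$$

Thus $R\le2(\sqrt{e_l}+K)$, and $N_j\le3N_l$ on this block.

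For a single step, $e_{m+1}+a_{m+1}=\varphi_{m+1}(x_m)+h\|u_{m+1}\|^2$. With $\delta_m=\delta(t_m,t_{m+1})$, condition (EM) gives

$$
N_{m+1}\le(2+\beta\delta_m)N_m\le3e^{\beta^2\delta_m^2}N_m.
$$

Traverse the grid by alternating a maximal block, possibly of length zero, with a single step. A block together with the following step satisfies $310\beta\mathcal H_{l,m+1}>1$. By Lemma 2.2, there are at most $310^2\beta^2\mathcal H^2$ such pairs, and $\sum\delta_m^2\le\mathcal H^2$. Therefore

$$
\max_jN_j\le3e^{C\beta^2\mathcal H^2}N_0. \tag{4.5}
$$

*Step 2: convergence of the scheme.* Fix $[0,T]\subset I$ and $h=T/n$. Let $x^n$ be the piecewise affine interpolant. On $(t_{k-1},t_k]$, let $\bar x^n,y^n,u^n,\bar t_n$ equal $x_k,y_k,u_k,t_k$. By (4.1) and (4.5), the functions $\dot x^n$ and $y^n$ are bounded in $L^2$, and all $\bar x^n(t)$ lie in one tube $\mathcal D_R$. In particular, $x^n-\bar x^n\to0$ uniformly. Also $u^n\to u$ in $L^2$.

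The first line of (EM) provides, for each $R$, a constant $K_R$ with

$$
|\varphi_t(z)-\varphi_s(z)|\le K_R\,\delta(s,t)\qquad(z\in\mathcal D_R). \tag{4.6}
$$

Adding two subgradient inequalities gives $\langle y^n-y^m,\bar x^n-\bar x^m\rangle\ge-2K_R\delta(\bar t_n,\bar t_m)$. Hence

$$
\begin{aligned}
\tfrac12\tfrac d{dt}\|x^n-x^m\|^2\le{}&\|u^n-u^m\|\|x^n-x^m\|+2K_R\delta(\bar t_n,\bar t_m)\\
&+\|y^n-y^m\|\big(\|x^n-\bar x^n\|+\|x^m-\bar x^m\|\big).
\end{aligned}
$$

By Lemma 2.2(iii) and dominated convergence, the right-hand side tends to zero in $L^1$. Thus $x^n$ converges uniformly to a curve $x\in W^{1,2}(0,T;X)$, and $y^n\rightharpoonup y:=u-\dot x$ in $L^2$.

*Step 3: identification of the limit.* Let $t<T$ be a Lebesgue point of $y$ at which $\lim_{s\to t}\delta(s,t)=0$. Fix $z\in\mathcal D$, and choose $R'\ge R$ with $z\in\mathcal D_{R'}$. For $s\in(t,t+\varepsilon)$, small $\varepsilon$ and $h<\varepsilon$, estimate (4.6) gives

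$$
\varphi_t(z)\ge\varphi_t(\bar x^n(s))+\langle y^n(s),z-\bar x^n(s)\rangle-2K_{R'}\delta(t,t+2\varepsilon).
$$

Average over $s$, let $n\to\infty$ using Fatou's lemma, and then let $\varepsilon\to0$. Lower semicontinuity yields

$$
\varphi_t(z)\ge\varphi_t(x(t))+\langle y(t),z-x(t)\rangle.
$$

So $x$ solves (G). At every time, (EM) and lower semicontinuity give $\sqrt{\varphi_t(x(t))}\le R+(\alpha+\beta R)\mathcal H$, where $R$ is the bound in (4.5). Together with (4.1) and (4.5), this proves (4.4). On the half-line, the solutions on finite intervals agree by uniqueness.

*Step 4: asymptotic tracking.* Let $I=[0,\infty)$ and $e(t)=\varphi_t(x(t))$. Run the scheme on $[s,t]$, starting from $x(s)$. By (4.4) and (4.5), its energies are bounded by some $R^2$ independent of $s,t$ and the mesh. Passing to the limit in Lemma 4.1 gives

$$
\sqrt{e(t)}\le\sqrt{e(s)}+\|u\|_{L^2(s,t)}+155(\alpha+\beta R)\mathcal H([s,t]).
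$$

By Lemma 2.2(iii), $e(t)$ has a limit $e_\infty$. By (4.6), $\varphi_t$ converges uniformly on $\mathcal D_R$ to a function $\varphi_\infty$.

Since $y\in L^2$, there are times $t_n\to\infty$ with $y(t_n)\in\partial\varphi_{t_n}(x(t_n))$ and $\sqrt{t_n}\|y(t_n)\|\to0$. Since $\dot x\in L^2$, we have $\|x(t)\|=O(\sqrt t)$. For $z\in\mathcal D_R$, the inequality

$$
e(t_n)\le\varphi_{t_n}(z)+\|y(t_n)\|\|x(t_n)-z\|
$$

now gives $e_\infty\le\varphi_\infty(z)$. Finally, $\inf\varphi_t=\inf_{\mathcal D_R}\varphi_t\to\inf_{\mathcal D_R}\varphi_\infty$, which proves the last assertion. ∎

### 4.3 Lions' problem under arbitrary clocks

Let $V$ be a separable Hilbert space, densely and continuously embedded in $X$. A measurable family of symmetric bilinear forms $\mathfrak a_t$ on $V$, $0\le t\le T$, is *admissible* if

$$
m\|x\|_V^2\le\mathfrak a_t(x,x)\le M\|x\|_V^2
$$

with constants $0<m\le M$. By Lions' theorem [14], for $x_0\in X$ and $u\in L^2(0,T;X)$ there is a unique $x\in L^2(0,T;V)\cap W^{1,2}(0,T;V')$ with

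$$
\dot x+\mathfrak a_t(x,\cdot)=u,\qquad x(0)=x_0. \tag{L}
$$

The family has *maximal regularity* if $\dot x\in L^2(0,T;X)$ for every such $u$ and every $x_0\in V$.

**Corollary 4.3 (Forms of finite half-length).** If an admissible family satisfies $\|\mathfrak a_t-\mathfrak a_s\|\le\delta(s,t)$ for a modulus of finite half-length, then it has maximal regularity. This holds in particular if $t\mapsto\mathfrak a_t$ has finite $p$-variation in norm for some $1\le p<2$.

*Proof.* Let $\varphi_t(x)=\frac12\mathfrak a_t(x,x)$ on $V$, and $\varphi_t=\infty$ elsewhere. Its sublevel sets are weakly compact in $V$, hence closed in $X$. We have $\rho(x,x')^2\ge\frac m8\|x-x'\|_V^2$, and $\|x\|_V\le R\sqrt{2/m}$ on $\mathcal D_R$.

The first expression in (EM) is at most $\delta(s,t)\|x\|_V/\sqrt{8m}$. The second equals $\frac12|(\mathfrak a_t-\mathfrak a_s)(x+x',x-x')|$. Thus (EM) holds with $\alpha=0$ and $\beta=4/m$. The solution from Theorem 4.2 is bounded in $V$ and satisfies (L), so it is Lions' solution. The last assertion follows from Lemma 2.2(iv). ∎

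For the converse, we use relaxation rates of very different sizes to retain all the coordinate maxima of a path at one final time.

**Lemma 4.4 (Storing the maxima).** Let $b:J=[t_-,t_+]\to[0,\infty)^n$ be continuous, and let $\lambda>0$. There are a clock $\theta$ on $J$ and numbers $\lambda_i\ge\lambda$ such that the solutions of

$$
\dot z_i=\lambda_i\big(b_i(\theta(t))-z_i\big),\qquad z_i(t_-)=0,
$$

satisfy $z_i(t_+)\ge b_i^*/10$.

*Proof.* Choose disjoint nondegenerate compact intervals $K_i\subset(t_-,t_+)$ with $b_i\ge b_i^*/2$ on $K_i$. Renumber the coordinates so that these intervals are in increasing order. Put $\lambda_i=4^i\max\{\lambda,1/|J|\}$. The intervals $[t_+-2/\lambda_i,\,t_+-1/\lambda_i]$ are also disjoint, interior and in increasing order. Let $\theta$ map the $i$th of them onto $K_i$. Variation of constants gives $z_i(t_+)\ge\frac12(e^{-1}-e^{-2})b_i^*\ge b_i^*/10$. ∎

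**Theorem 4.5 (Exact condition for maximal regularity).** For a continuous modulus $\delta$ on $[0,1]$, the following are equivalent.

(i) $\mathcal H([0,1])<\infty$.

(ii) For all spaces $V\subset X$ as above and every clock $\theta$, every admissible family with $\|\mathfrak a_t-\mathfrak a_s\|\le\delta(\theta(s),\theta(t))$ has maximal regularity.

*Proof.* Corollary 4.3 shows that (i) implies (ii). Suppose that (i) fails.

*Step 1: disjoint intervals of large half-length.* By Lemma 2.2(i) and bisection, there is a point $t_*$ such that, on one side of $t_*$, every closed one-sided neighborhood has infinite half-length. Such a neighborhood contains the range of a staircase on $[0,1]$ with $\mathcal I(\tau)>10^5$. Since $\delta$ is continuous, this inequality survives moving the value $t_*$ slightly into the neighborhood. Repeating closer to $t_*$ gives disjoint compact intervals $J_m\subset(0,1)$ with $\mathcal H(J_m)>10^5$.

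Take $b$ from Corollary 3.3, and let $r_m$ be the right endpoint of $J_m$. Apply Lemma 4.4 to the group $G_m$ on $J_m$, with $\lambda=1/(1-r_m)$. Extending the resulting clocks by the identity gives an increasing bijection $\theta$ of $[0,1]$, hence a clock. Put $c=\eta\,b\circ\theta$, with $\eta>0$ to be chosen.

*Step 2: the forms.* Let $X=\mathbb R\times\ell^2$. Let $V$ consist of the pairs $(\xi,x)$ with $\|(\xi,x)\|_V^2=\xi^2+\sum\lambda_ix_i^2<\infty$. Define $\mathfrak a_t$ by its quadratic form

$$
\xi^2+\sum_i\big(\sqrt{\lambda_i}\,x_i-c_i(t)\xi\big)^2.
$$

In the coordinates $z_i=\sqrt{\lambda_i}\,x_i$, this is $\|S_t(\xi,z)\|^2$, where $S_t(\xi,z)=(\xi,z-\xi c(t))$. Choose $\eta\le1/4$ so small that $\|c(t)\|\le1$ for all $t$. Then $\|S_t\|,\|S_t^{-1}\|\le2$. So the family is admissible, and

$$
\|\mathfrak a_t-\mathfrak a_s\|\le4\|c(t)-c(s)\|\le\delta(\theta(s),\theta(t)).
$$

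*Step 3: the solution.* Put $\xi\equiv1$, and let $\dot z_i=\lambda_i(c_i-z_i)$ with $z_i(0)=0$. Young's convolution inequality gives $\|z_i\|_{L^2}\le\|c_i\|_{L^2}$. Hence $(\xi,x)\in L^2(0,1;V)$. Its derivative has $V'$-norm $\|z-c\|\in L^2(0,1)$. It solves (L) with initial value $(1,0)\in V$ and input

$$
u=\big(1-\langle c,z-c\rangle,\,0\big)\in L^2(0,1;X).
$$

For $i\in G_m$, we have $z_i(r_m)\ge\eta b_i^*/10$, and $c_i=0$ on $[r_m,1]$. Since $\lambda_i(1-r_m)\ge1$,

$$
\int_{r_m}^1\dot x_i^2\,dt=\int_{r_m}^1\lambda_iz_i^2\,dt\ge\frac{1-e^{-2}}2\,z_i(r_m)^2\ge\frac{\eta^2(b_i^*)^2}{300}.
$$

Each group contributes at least $\eta^2/1200$. Thus $\int_0^1\|\dot x\|^2\,dt=\infty$, and (ii) fails. ∎

**Remark 4.6 (Comparison with earlier conditions).** Lemma 2.2(iv) and (v) recover the bounded variation and Dini conditions of [8, 12] for symmetric forms. Corollary 4.3 also covers admissible families $\mathfrak a^0+c(t)\mathfrak a^1$ on $[0,1]$, where $c(0)=0$ and $c=(-1)^k/k$ on $(1/(k+1),1/k]$. This coefficient has finite $p$-variation for every $p>1$. It has infinite variation and infinitely many jumps, so it is not piecewise $H^{1/2}$ with finitely many pieces.

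If $\delta(s,t)=\varpi(|t-s|)$ is a continuous modulus on $[0,1]$, then finite half-length is equivalent to $\int_0^1\varpi(h)h^{-3/2}\,dh<\infty$. For necessity, approximate the identity by staircases and use Fatou's lemma. Thus the Dini condition of [12] is exact once arbitrary clocks are allowed.

## 5 Convergence and Limiting Equilibria

Let $E(t)\subset X$, $t\ge0$, be nonempty closed convex sets, with metric projections $P_t$. We consider

$$
\dot x=f(t,x)+u(t),\qquad u\in L^1_{\rm loc}([0,\infty);X), \tag{P}
$$

and write $\mathbf d(t)=\mathbf d(x(t),E(t))$ for the tracking error. We assume that, for constants $0<\kappa\le L_f$, almost every $t$ and all $x$,

$$
\langle f(t,x),x-z\rangle\le-\kappa\,\mathbf d(x,E(t))^2\qquad\text{for all }z\in E(t), \tag{UD}
$$

$$
\|f(t,x)\|\le L_f\,\mathbf d(x,E(t)). \tag{VD}
$$

Condition (VD) is taken from [19]. For convex sets, the frozen decay condition of [19] is (UD) with $z=P_tx$ only. The uniform version (UD) holds, for example, when $f=-\nabla g_t$, where $g_t$ is convex, $E(t)=\operatorname{argmin}g_t$, and $g_t-\min g_t\ge\kappa\,\mathbf d(\cdot,E(t))^2$. In this section only the motion of the sets is restricted. No continuity of $f$ in time is assumed.

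### 5.1 Finite 2-variation of trajectories

**Theorem 5.1 (Convergence under finite half-length).** Assume (UD) and (VD). Let $\delta$ be a modulus with $\mathcal H([0,\infty))<\infty$ and

$$
\mathbf d_H(E(s),E(t))+\Big\|\int_s^tu\Big\|\le\delta(s,t).
$$

Then every global solution of (P) satisfies

$$
\operatorname{Var}_2\big(x|_{[s,t]}\big)\le8\sqrt{L_f/\kappa}\;\mathbf d(s)+C\,\frac{L_f}\kappa\,\mathcal H([s,t])\qquad(s<t). \tag{5.1}
$$

The sets $E(t)$ converge in the Hausdorff distance to a nonempty closed set $E_\infty$, and $x(t)$ converges strongly to a point of $E_\infty$.

*Proof.* The path $U(t)=\int_0^tu$ has $2$-variation at most $\mathcal H([s,t])$ on $[s,t]$, by Lemma 2.2. In particular, it converges. Replacing $x$ and $E$ by $x-U$ and $E-U$, we may assume $u=0$. The function $\mathbf d$ is locally bounded and is continuous outside a countable set. Put

$$
\omega(s,t)=\operatorname{Var}_2\big(x|_{[s,t]}\big)^2<\infty,\qquad G(s,t)=\int_s^t\mathbf d(\sigma)^2\,d\sigma,
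$$

$$
F(s,t)=\sup_{z\in E(s)}\Big[\tfrac12\|x(t)-z\|^2-\tfrac12\|x(s)-z\|^2\Big]+\kappa G(s,t).
$$

*Step 1: growth of distances to equilibria.* For $z\in E(s)$ and $\sigma\ge s$, we have $\|z-P_\sigma z\|\le\delta(s,\sigma)$. Applying (UD) with the point $P_\sigma z$ and integrating gives

$$
F(s,t)\le\int_s^t\delta(s,\sigma)\|\dot x(\sigma)\|\,d\sigma. \tag{5.2}
$$

The bracket defining $F$ is affine in $z$. Replacing $z$ by $P_rz$ on $[r,t]$ therefore gives

$$
F(s,t)\le F(s,r)+F(r,t)+\delta(s,r)\|x(t)-x(r)\|\qquad(s<r<t).
$$

Apply Lemma 3.1 on a uniform grid in $[s,t]$. As the mesh tends to zero, the sum of the bounds (5.2) over the grid intervals tends to zero, by Lemma 2.2(iii) and dominated convergence. Hence

$$
F(s,t)\le108\,\mathcal H([s,t])\sqrt{\omega(s,t)}. \tag{5.3}
$$

Taking $z=P_sx(s)$ also gives

$$
\kappa G(s,t)\le\tfrac12\mathbf d(s)^2+108\,\mathcal H([s,t])\sqrt{\omega(s,t)}. \tag{5.4}
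$$

*Step 2: a bound for one increment.* Let $\Delta=\|x(t)-x(s)\|>0$. We distinguish three cases.

If $\mathbf d(s)\le\Delta/4$, the choice $z=P_sx(s)$ gives $F(s,t)\ge\Delta^2/2-\mathbf d(s)\Delta\ge\Delta^2/4$.

If $\delta(s,t)\ge\Delta/16$, then $\Delta^2\le16\,\mathcal H([s,t])\sqrt{\omega(s,t)}$.

Otherwise, let $r$ be the first time after $s$ at which $\|x(r)-x(s)\|=\Delta/8$. On $[s,r]$ we have $\mathbf d\ge\Delta/4-\Delta/8-\Delta/16=\Delta/16$. By (VD),

$$
\frac\Delta8\le L_f\int_s^r\mathbf d(\sigma)\,d\sigma\le\frac{16L_f}\Delta\,G(s,t).
$$

In view of (5.3), all three cases give

$$
\|x(t)-x(s)\|^2\le128L_fG(s,t)+432\,\mathcal H([s,t])\sqrt{\omega(s,t)}.
$$

*Step 3: summation and convergence.* Sum the last inequality over a subdivision of $[s,t]$. The Cauchy–Schwarz inequality, Lemma 2.2(ii) and (5.4) give

$$
\omega(s,t)\le64\frac{L_f}\kappa\mathbf d(s)^2+C\frac{L_f}\kappa\mathcal H([s,t])\sqrt{\omega(s,t)}.
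$$

This proves (5.1). A curve of finite $2$-variation on $[0,\infty)$ is Cauchy at infinity, so $x(t)$ has a limit $x_\infty$. By Lemma 2.2(iii) and completeness of the Hausdorff distance, $E(t)$ has a limit $E_\infty$. Thus $\mathbf d(t)\to\mathbf d(x_\infty,E_\infty)$. Since $\mathbf d\in L^2$ by (5.4), this limit is zero. ∎

**Remark 5.2 (Localized motion).** Following [19], let $d_R^{\rm AW}(A,B)=\sup_{\|z\|\le R}|\mathbf d(z,A)-\mathbf d(z,B)|$. Suppose that $u=0$ and that, on the time interval considered,

$$
\|P_tx(t)\|\le R,\qquad d_{2R}^{\rm AW}(E(s),E(t))\le\delta(s,t).
$$

Then the proof applies to the sets $E(t)\cap\overline{\mathbb B}(0,2R)$, with modulus $4\delta$. It uses (UD) and (VD) only along the solution, and the truncation does not change $\mathbf d(t)$.

To check the modulus, take $z\in E(s)$ with $\|z\|\le2R$, and put $\varepsilon=\delta(s,t)$. Then $\|P_tz-z\|\le\varepsilon$. Move $P_tz$ toward $P_tx(t)$ by the fraction $\varepsilon/(R+\varepsilon)$ of the segment between them. This moves it by at most $3\varepsilon$ and places it in $E(t)\cap\overline{\mathbb B}(0,2R)$.

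**Remark 5.3 (Decay toward the nearest point is not enough).** Consider $\dot z=a(t)-z$, $\dot y=|a(t)-z|$, with $E(t)=\{a(t)\}\times\mathbb R$. This system satisfies (VD) and the frozen decay condition of [19]. Take $z(t)=(1+t)^{-1}\sin t$ and $a=z+\dot z$. The sets have finite half-length by Remark 2.3, but $y(t)=\int_0^t|\dot z|\to\infty$.

### 5.2 Sharpness of the convergence condition

**Theorem 5.4 (Exact condition for convergence).** For a continuous modulus $\delta$ on $[0,\infty)$, the following are equivalent.

(i) $\mathcal H([s,\infty))<\infty$ for some $s$.

(ii) For every $X$, every clock $\theta$, and every system satisfying (UD), (VD) and $\mathbf d_H(E(s),E(t))\le\delta(\theta(s),\theta(t))$, all global solutions with $u=0$ converge.

If (i) fails, there is such a system in $\ell^2$, of the form $\dot x=P_tx-x$, with a solution satisfying $\|x(t)\|\to\infty$.

*Proof.* If (i) holds, apply Theorem 5.1 from the time $\theta^{-1}(s)$.

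Otherwise there are disjoint compact intervals $J_m$, tending to infinity, with $\mathcal H(J_m)>10^5$. Take $b$ from Corollary 3.3, and set

$$
E(t)=\{x\in\ell^2:\ x_i\ge b_i(\theta(t))\text{ for all }i\}.
$$

These translates of the positive cone have the required modulus. The field $P_tx-x$ is continuous in $t$ and Lipschitz in $x$, and it satisfies (UD) and (VD) with $\kappa=L_f=1$. The solution from the origin obeys

$$
\dot x_i=\max\{b_i(\theta(t))-x_i,0\},
$$

so all its coordinates are nondecreasing.

Let $\theta^{-1}$ have slope $K_m\ge1$ on $J_m$ and slope $1$ elsewhere. For each $i\in G_m$, we have $b_i\ge\frac34b_i^*$ on a nondegenerate subinterval of $J_m$. The group $G_m$ is finite, so for $K_m$ large enough each of its coordinates reaches at least $b_i^*/2$. After $m$ groups, $\|x(t)\|^2\ge m/16$. ∎

## 6 Examples and Applications

### 6.1 Resource allocation with rough demand

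Let $B$ be a matrix that maps an allocation $x\in\mathbb R^n$ to the quantities supplied. Let $D(t)$ be a vector of demands with modulus $\delta$ of finite half-length. For a nonempty closed convex set $K$ of feasible allocations, consider

$$
\dot x+B^\top(Bx-D(t))+N_K(x)\ni u,\qquad x_0\in K,\quad u\in L^2.
$$

For $\varphi_t(x)=\frac12\|Bx-D(t)\|^2$, we have $\rho(x,x')=\|Bx-Bx'\|/\sqrt8$. The second expression in (EM) is $|\langle D(t)-D(s),Bx-Bx'\rangle|$. Hence (EM) holds with $\alpha=\sqrt8$ and $\beta=0$, also after adding the indicator function of $K$. Theorem 4.2 gives

$$
\sup_t\|Bx(t)-D(t)\|+\|\dot x\|_{L^2}\le C\big(\|Bx_0-D(0)\|+\|u\|_{L^2}+\mathcal H(I)\big),
$$

uniformly in $n$, $B$ and $K$.

Conversely, let $\delta$ be continuous on $[0,T]$, and let $0<\Lambda<\mathcal H([0,T])$. Use Lemmas 3.2 and 4.4 to choose $B=\operatorname{diag}(\sqrt{\lambda_i})$ and $D=b\circ\theta$. With $K=\mathbb R^n$, $x_0=0$ and $u=0$, the mismatch at time $T$ is at least $10^{-6}\Lambda$. Thus, for unforced systems starting with zero mismatch, the worst mismatch over all dimensions, matrices, clocks and demands with the given modulus equals the half-length up to absolute factors.

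### 6.2 Rotating weights without a speed

Consider the rotating-weights model of [19] with adjustment in the normal direction:

$$
\dot x=-w(t)\big(w(t)^\top x-D(t)\big),\qquad\|w(t)\|=1.
$$

There, $\dot w$ and $\dot D$ are assumed integrable. Assume only that $\|w(t)-w(s)\|+|D(t)-D(s)|\le\delta(s,t)$ with $\mathcal H([0,\infty))<\infty$. The coefficients are bounded and measurable, so solutions are global. Conditions (UD) and (VD) hold with $\kappa=L_f=1$.

Fix $s<T$, and put $S=\sup_{[s,T]}\|x\|$ and $R=S+\sup|D|+1$. On $[s,T]$ we have $\|P_tx(t)\|\le R$, and $d_{2R}^{\rm AW}$ is bounded by $2R\delta$. Remark 5.2 gives

$$
S\le\|x(s)\|+8\mathbf d(s)+C\,(S+\sup|D|+1)\,\mathcal H([s,\infty)).
$$

For $s$ large, $C\mathcal H([s,\infty))\le1/2$, so $S$ is bounded independently of $T$. A second use of Remark 5.2 shows that every solution converges to a point of the limiting hyperplane. By Remark 2.3, this includes oscillations of the weights and demand of the form $t^{-\gamma}\sin t$ for every $\gamma>1/2$. Integrability of their speed requires $\gamma>1$.

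### 6.3 Nonlinear diffusion with rough coefficients

Let $\Omega\subset\mathbb R^N$ be bounded and open, and let $1<q<\infty$. Suppose that $a(t,\cdot)\in L^\infty(\Omega)$, $a\ge m>0$, and $\|a(t,\cdot)-a(s,\cdot)\|_\infty\le\delta(s,t)$. On $X=L^2(\Omega)$, put

$$
\varphi_t(x)=\frac1q\int_\Omega a(t,\xi)|\nabla x|^q\,d\xi,\qquad\mathcal D=W_0^{1,q}(\Omega)\cap L^2(\Omega).
$$

For $r,r'\ge0$,

$$
\big(r^{q/2}-r'^{\,q/2}\big)^2\le C_q\Big[\frac{r^q+r'^{\,q}}2-\Big(\frac{r+r'}2\Big)^q\Big].
$$

Indeed, after normalizing $r+r'=2$, both sides vanish only at $r=r'$, and there they vanish to exactly second order.

Write $Y=|\nabla x|^{q/2}$ and $Y'=|\nabla x'|^{q/2}$. The displayed inequality and the triangle inequality give $\|Y-Y'\|_2\le\sqrt{qC_q/m}\,\rho(x,x')$. On $\mathcal D_R$ we have $\|Y\|_2\le R\sqrt{q/m}$. The two expressions in (EM) are at most

$$
\frac{\delta(s,t)\|Y\|_2}{2\sqrt{qm}}\qquad\text{and}\qquad\frac{\delta(s,t)}q\|Y+Y'\|_2\|Y-Y'\|_2.
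$$

So (EM) holds with $\alpha=0$ and $\beta$ depending only on $q$ and $m$. If the half-length is finite, Theorem 4.2 shows that the Dirichlet problem for

$$
\partial_tx-\operatorname{div}\big(a(t,\xi)|\nabla x|^{q-2}\nabla x\big)=u
$$

has a unique solution with $\partial_tx\in L^2(I\times\Omega)$ and $\sup_t\|\nabla x(t)\|_q<\infty$, for all $x_0\in\mathcal D$ and $u\in L^2(I\times\Omega)$. On a bounded time interval, Hölder continuity of $a$ in time of any order above $1/2$, uniformly in $\xi$, suffices. No spatial regularity of $a$ is needed.

## 7 Conclusion

For the two classes of systems studied here, the half-length takes the place of the integral of the equilibrium speed. It bounds the energy of convex gradient flows satisfying (EM), and the drift of systems satisfying (UD) and (VD). Among conditions on a continuous modulus that must hold under every clock and in every separable Hilbert space, it gives the exact thresholds for maximal regularity of symmetric forms and for convergence to a point.

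Three questions remain. The extremal paths use arbitrarily many coordinates, so the convergence threshold in a fixed finite dimension may be weaker. An exact condition for Lions' problem with a fixed clock would have to contain both Corollary 4.3 and the fractional criterion of [1]. Finally, Theorem 4.2 assumes a common domain, and we do not know the corresponding exact condition for general moving constraints.
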